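# Beyond the typical dataset: the finite-size law of learning in the Teacher-Mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Teacher-Mixture model of Sarao Mannelli, Gerace, Rostamzadeh and Saglietti predicts, through replica equations, the bias of a classifier trained on a typical dataset of infinite dimension. We characterise the law of the trained classifier at finite size, including its rare values. Up to a polynomial factor, a resolution of $1/d$ and an additive error that is exponentially small at any prescribed rate, the probability of an event equals its largest probability in a family of decoupled problems, restricted to outcomes that satisfy a random version of the replica equations. The groups may have arbitrary non-commuting covariances, several students may be coupled, and neither the convex loss nor the convex penalty needs to be separable. For cross-entropy with a quadratic penalty, we deduce matching large-deviation bounds for the descriptors that determine group fairness. The original prediction follows as a corollary. An example shows that one feature, invisible to that prediction, can make the exponent of an unfair outcome arbitrarily small.

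## Introduction

A deployed classifier is trained on one dataset. Knowing that a learning rule treats two sub-populations equally on typical data does not tell us how often it will fail to do so. That question concerns the whole distribution of the trained model.

Sarao Mannelli et al. [1] introduced the Teacher-Mixture (T-M) model to relate bias to data geometry. Their main result, derived with the replica method, says that a few scalar descriptors of the empirical risk minimiser converge to the solution of a system of saddle-point equations. Typical-case statements of this kind can be proved by Gaussian comparison [2, 3] or message passing [4]. They are known for mixtures with general covariances [4, 5] and for some non-Gaussian data [6, 7]. Central limit theorems for linear functionals of the minimiser are also available [8].

Rare outcomes are less well understood. The closest work uses the Kac–Rice formula. Maillard, Ben Arous and Biroli [9] computed, under a technical hypothesis, the exponential growth rate of the mean number of critical points for smooth generalised linear models on the sphere. Asgari, Montanari and Saeed [10] proved exponential upper bounds for smooth multi-index models on one Gaussian population, and left matching lower bounds aside. Such formulas were reduced to scalar problems in [11, 12]. For linear regression, large deviations of the training loss and of the risk were studied in [13, 14].

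Here we prove a *two-sided, non-asymptotic comparison for arbitrary events*. Its accuracy is polynomial, which is finer than a large-deviation principle. It assumes no separability, no rotational symmetry and no convergence of spectra. To our knowledge, no such comparison was available even for one group.

The proof follows the Kac–Rice strategy of [9, 10]. We obtain a density by adding noise to the objective, as in objective perturbation [15], and average its Jacobian with an identity of the type found in [16, 17]. The main step is to recognise the outcome as the density of the decoupled problem behind the replica equations.

Section I defines the model and states the results. Section II examines the sources of rare bias, and Section III discusses mitigation strategies. Each Analytical result is a theorem, proved in Appendices B–D.

## I. Modelling heterogeneous data

**Formal definition.** There are $K$ groups. Group $c$ contains $n_c=\alpha_c d$ samples, and $n=\sum_c n_c$. Random group memberships can be handled by conditioning. The samples are independent, and in group $c$
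$$x\sim\mathcal N(a_c,\Sigma_c),\qquad y=\operatorname{sign}\big(W_T^c\cdot x/\sqrt d+b_T^c\big),$$
with deterministic centroids, covariances and teachers.

Group $c$ is served by a student $s=s(c)$, whose score is $W_s\cdot x/\sqrt d+b_s$. The vector $w$ collects all the $W_s/\sqrt d$ and $b_s$. Define $X$ so that $\sqrt d\,Xw$ lists the training scores. Training returns
$$w_\star=\arg\min_w\ \mathcal L(Xw)+\mathcal R(w),\qquad f_\star=\nabla\mathcal L(Xw_\star),\tag{1}$$
where $\mathcal L$ may depend on the labels.

Let $t_c$ be a unit vector along $\Sigma_c^{1/2}W_T^c$, and set
$$m_{c0}=\frac{a_c\cdot W_s}{\sqrt d}+b_s,\qquad m_{c1}=\frac{t_c\cdot\Sigma_c^{1/2}W_s}{\sqrt d},\qquad L_cw=(I-t_ct_c^\top)\frac{\Sigma_c^{1/2}W_s}{\sqrt d}.\tag{2}$$
Write $U^\top w$ for the vector of the $2K$ quantities $m_{c0},m_{c1}$, and let $L$ stack the matrices $L_c$. The *descriptors* are $\Theta(w)=\big(U^\top w,(|L_cw|)_c\big)$, and $\Theta_\star=\Theta(w_\star)$.

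An input can be written as $a_c+\Sigma_c^{1/2}\big(\xi t_c+(I-t_ct_c^\top)z\big)$, with independent standard Gaussians $\xi\in\mathbb R$ and $z\in\mathbb R^d$. Its label depends only on $c$ and $\xi$. Therefore
$$X=AU^\top+ZL.\tag{3}$$
Row $i$ of $A$ contains $(1,\xi_i)/\sqrt d$ in the two columns of its group and zeros elsewhere. The matrix $Z$ is block diagonal, with $n_c\times d$ blocks $Z_c$ of independent $\mathcal N(0,1/d)$ entries. It is independent of $(A,\mathcal L)$.

We make the following assumption, for some $M\ge2$ that may depend on $d$.

**(H)** We have $n/d,\|U\|,\|L\|\le M$. The loss is convex, $|\nabla\mathcal L|\le M$, and $\nabla\mathcal L$ is $M$-Lipschitz. The penalty is closed, proper and $1/M$-strongly convex, and its minimiser has norm at most $M$.

**The decoupled problem.** Fix parameters $\pi=(m,\hat m,r,\hat r,\tau,\hat\tau)$, where $m,\hat m\in\mathbb R^{2K}$, $r,\hat r\in(0,\infty)^K$ and $\tau,\hat\tau\in[0,\infty)^K$. Vectors indexed by groups act blockwise, so that $(\tau f)_c=\tau_cf_c$. For $e\in\mathbb R^n$ and $u\in\mathbb R^{Kd}$, define
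$$f(e)=\nabla\mathcal L(Am+e),\qquad w(u)=\nabla\mathcal R^*(L^\top u-U\hat m),\qquad v(u)=Lw(u),\tag{4}$$
where $\mathcal R^*$ is the convex conjugate. Both $f$ and $v$ are Lipschitz gradients of convex functions. Their Jacobians $H=f'(e)$ and $\hat H=v'(u)$ thus exist almost everywhere and are positive semidefinite.

Draw $A$ and the labels as above. Independently, draw $g\sim\mathcal N(0,I_n/d)$ and $\zeta\sim\mathcal N(0,I_{Kd}/d)$, and solve
$$e+\tau f(e)=rg,\qquad u+\hat\tau v(u)=\hat r\zeta.\tag{5}$$
These are two independent proximal problems, each with a unique solution. The second says that $w$ minimises
$$\mathcal R(w)+\hat m\cdot U^\top w+\sum_c\Big(\frac{\hat\tau_c}2|L_cw|^2-\hat r_c\,\zeta_c\cdot L_cw\Big).$$
Finally, draw conditionally independent counts $N,\hat N\in\mathbb N^K$ with generating functions
$$\mathbb E\,t^N=\frac{\det(I+t\tau H)}{\det(I+\tau H)},\qquad \mathbb E\,t^{\hat N}=\frac{\det(I+t\hat\tau\hat H)}{\det(I+\hat\tau\hat H)},\tag{6}$$
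where $t^N=\prod_ct_c^{N_c}$. The coefficients are non-negative because the principal minors of $H$ and $\hat H$ are.

Call the resulting law $\mathbb P_\pi$. Let $\mathcal C_\delta$ be the event that every scalar equation below holds to within $\delta$:
$$\hat m=A^\top f,\qquad \hat r_c^2=|f_c|^2,\qquad \hat\tau_cr_c=g_c\cdot f_c,\qquad \tau_c\hat\tau_c=N_c/d,\tag{7a}$$
$$m=U^\top w,\qquad r_c^2=|v_c|^2,\qquad \tau_c\hat r_c=\zeta_c\cdot v_c,\qquad \tau_c\hat\tau_c=\hat N_c/d.\tag{7b}$$
The first three equations in each line are the stationarity conditions of Gordon's auxiliary problem [2, 3]. The count equations have no counterpart there.

**Analysis at finite size.** Let $\mathcal V$ be the non-degeneracy event that $|L_cw_\star|\ge2/M$ and $|f_{\star,c}|\ge2/M$ for every $c$.

**Analytical result 1.** *There is a constant $C$, depending only on $K$, with the following property. Assume (H), and let $d\ge2$ and $0<\delta\le M^{-C}$. Let $\Pi$ be the set of parameters with $r_c,\hat r_c\ge1/M$ and $|\pi|\le M^C$. For a Borel set $\mathcal A$ of weight vectors, let $\mathcal A^+$ be its closed $\delta^{1/3}$-neighbourhood, and put*
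$$\mathsf P(\mathcal A)=\sup_{\pi\in\Pi}\mathbb P_\pi(w\in\mathcal A,\ \mathcal C_\delta),\qquad \Xi=(d/\delta)^Ce^{d\sqrt\delta}.$$
*Then*
$$\mathbb P(w_\star\in\mathcal A,\ \mathcal V)\le\Xi\,\big[\mathsf P(\mathcal A^+)+e^{-Md}\big],\tag{8a}$$
$$\mathsf P(\mathcal A)\le\Xi\,\big[\mathbb P(w_\star\in\mathcal A^+)+e^{-Md}\big].\tag{8b}$$

For fixed $M$ and $\delta=d^{-3}$, the factor $\Xi$ is polynomial and the resolution is $1/d$. The factor remains polynomial when $M$ grows polynomially, provided $\delta$ is a sufficiently negative power of $d$.

**Remark 1.** The freedom in $M$ makes the hypotheses mild.

- A nonsmooth Lipschitz loss, such as the hinge, can be replaced by its Moreau envelope with parameter $\sigma$. This moves the minimiser by $O(\sqrt\sigma)$ and requires $M\ge1/\sigma$.
- The ridge strength and the bias penalty may vanish polynomially.
- For cross-entropy in the setting (S) below, $\mathcal V$ fails with probability at most $e^{-Jd}$, for any prescribed $J$, once $M$ is a large constant (Lemma 4).

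**Large deviations.** The decoupled probability can be evaluated in the following setting, which still allows arbitrary non-commuting covariances.

**(S)** The loss is $\mathcal L(h)=d^{-1}\sum_i\ell_{c_i}(y_i,\sqrt d\,h_i)$. Each $\ell_c(y,\cdot)$ is a fixed convex function whose derivative is bounded, Lipschitz and nowhere zero, as for cross-entropy. The penalty is $\frac12(w-w_0)^\top\Lambda(w-w_0)$. The $\alpha_c$ and the spectra of $\Lambda$ and $\Sigma_c$ lie in a fixed compact subset of $(0,\infty)$. The norms $|a_c|$ and $|w_0|$ are bounded.

For a sample of group $c$, take independent standard Gaussians $\xi,\gamma$ and solve
$$\mathsf h=m_{c0}+m_{c1}\xi+r_c\gamma-\tau_c\mathsf f,\qquad \mathsf f=\ell_c'(y,\mathsf h).\tag{9}$$
Given these variables, let $\mathsf n$ be Bernoulli with mean $\tau_c\ell_c''/(1+\tau_c\ell_c'')$, evaluated at $(y,\mathsf h)$. Set
$$Y_c=(\mathsf f,\ \xi\mathsf f,\ \mathsf f^2,\ \gamma\mathsf f,\ \mathsf n),\qquad \mathsf y_c=(\hat m_{c0},\ \hat m_{c1},\ \hat r_c^2,\ \hat\tau_cr_c,\ \tau_c\hat\tau_c).$$
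On the weight side, put $C_c=L_c^\top L_c$ and $G=(\Lambda+\sum_c\hat\tau_cC_c)^{-1}$. Then
$$w=\bar w+GL^\top\hat r\zeta,\qquad \bar w=G(\Lambda w_0-U\hat m).$$

With $\delta=d^{-1/5}$, define the energetic, counting and entropic costs
$$\mathcal E(\pi)=\sum_c\sup_{t\in\mathbb R^5}\Big\{t\cdot\mathsf y_c-\delta|t|_1-\alpha_c\log\mathbb Ee^{t\cdot Y_c}\Big\},$$
$$\mathcal D(\pi)=\sup_{t\in\mathbb R^K}\Big\{\sum_ct_c\tau_c\hat\tau_c-\delta|t|_1-\frac1d\log\frac{\det(\Lambda+\sum_ce^{t_c}\hat\tau_cC_c)}{\det(\Lambda+\sum_c\hat\tau_cC_c)}\Big\},$$
$$\mathcal S(\pi)=\inf_{\mu,\Gamma}\Big\{\frac12|\mu|^2+\frac1{2d}\operatorname{tr}(\Gamma-I-\log\Gamma)\Big\}.$$
The last infimum runs over $\mu\in\mathbb R^{Kd}$ and $0\prec\Gamma\preceq\sqrt d\,I$ such that the first three equations of (7b) hold in expectation, to within $\delta$, when $\zeta\sim\mathcal N(\mu,\Gamma/d)$.

**Analytical result 2.** *Assume (S), fix $J>0$, and take a sufficiently large constant $M$. Define*
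$$I_d(\Theta)=\inf\{\mathcal E(\pi)+\mathcal D(\pi)+\mathcal S(\pi):\ \pi\in\Pi,\ (m,r)=\Theta\}.$$
*For a Borel set $\mathcal B$ of descriptors, let $\mathcal B^+$ be its $d^{-1/20}$-neighbourhood. Uniformly in $\mathcal B$,*
$$\frac1d\log\mathbb P(\Theta_\star\in\mathcal B)\le-\min\Big\{J,\inf_{\mathcal B^+}I_d\Big\}+o(1).$$
*If $\inf_{\mathcal B}I_d\le J$, then also*
$$\frac1d\log\mathbb P(\Theta_\star\in\mathcal B^+)\ge-\inf_{\mathcal B}I_d-o(1).$$

**The typical case.** Averaging the first three equations in each line of (7) gives the replica equations
$$\hat m_c=\alpha_c\mathbb E[(1,\xi)\mathsf f],\qquad \hat r_c^2=\alpha_c\mathbb E\mathsf f^2,\qquad \hat\tau_cr_c=\alpha_c\mathbb E[\gamma\mathsf f],\tag{10a}$$
$$m=U^\top\bar w,\qquad r_c^2=|L_c\bar w|^2+\frac1d\sum_{c'}\hat r_{c'}^2\operatorname{tr}(C_cGC_{c'}G),\qquad \tau_c=\frac1d\operatorname{tr}(C_cG).\tag{10b}$$

**Analytical result 3.** *(i) Assume (S). There are constants $M,C_1,c_1>0$ such that the following holds for large $d$ and all $0<\eta\le1$. With probability at least $1-d^{C_1}e^{-c_1d\eta^2}$, some $\pi\in\Pi$ solves (10) to within $\eta$ and satisfies $|(m,r)-\Theta_\star|\le C_1/d$.*

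*(ii) Consider the model of [1], with $a_\pm=\pm\mathbf v/\sqrt d$, $\Sigma_c=\Delta_cI$, fixed norms and overlaps of the shift and teachers, and $\alpha_\pm$ converging to positive limits. Train one student with cross-entropy, ridge strength $\lambda>0$ and an unpenalised bias. Write $Q=|W|^2/d$, $m_v=W\cdot\mathbf v/d$ and $R_c=W\cdot W_T^c/d$.*

*The saddle-point equations of [1], recalled in Appendix D, have exactly one solution with $Q>R_\pm^2$ and $\delta q>0$. Any fixed deviation of the trained $(Q,m_v,R_\pm,b)$ from this solution has exponentially small probability.*

Part (ii) is within reach of existing methods, as [1] anticipated. We include it to show that the comparison contains the original prediction.

## II. Investigating the sources of rare bias

The test accuracy on group $c$ is
$$\mathbb E\,\Phi\big(y(m_{c0}+m_{c1}\xi)/r_c\big),$$
where $\Phi$ is the standard normal distribution function. The whole confusion matrix is likewise a function of $\Theta$. Analytical result 2 therefore applies to the disparate impact, defined in [1] as the ratio of two group accuracies. The choice $\mathcal B=\{\mathrm{DI}\le0.8\}$ bounds the probability of violating the 80% rule from both sides.

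The cost $\mathcal E$ measures atypical labels and scores. The cost $\mathcal D$ measures an atypical number of fitted degrees of freedom. The cost $\mathcal S$ measures atypical noise in the weights, and its vector $\mu$ lets a deviation concentrate on a few features.

**Remark 2.** One feature can make the exponent of an unfair outcome arbitrarily small while leaving the typical descriptors unchanged.

To see this, take two groups, one student, the linear loss $\ell(y,h)=-yh$, $\Lambda=\lambda I$ and $w_0=0$. Suppose the first input coordinate is centred, independent of the others and ignored by both teachers. Give it variance $\nu$ in group $+$ and variance $1$ in group $-$.

Its weight $\omega=(\lambda d)^{-1}\sum_iy_ix_{i1}$ is independent of the other trained parameters. It is centred Gaussian with variance $(\alpha_+\nu+\alpha_-)/(\lambda^2d)$. Hence the limiting descriptors do not depend on $\nu$.

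The event $\omega\approx\nu^{-1/4}$ adds $\sqrt\nu$ to $r_+^2$ but only $1/\sqrt\nu$ to $r_-^2$. Its exponent is
$$\frac{\lambda^2}{2\sqrt\nu\,(\alpha_+\nu+\alpha_-)}.$$
As $\nu$ grows, this exponent tends to zero. On the same event, the accuracy on group $+$ tends to $1/2$, while that on group $-$ tends to its typical value. If the latter exceeds $5/8$, the 80% rule is violated.

## III. Mitigation strategies

*Loss reweighing.* Positive weights depending on group and label are absorbed into $\ell_c(y,\cdot)$. In Analytical result 2, they affect only $\mathcal E$.

*Coupled networks.* The elastic coupling of [1] is an off-diagonal block of $\Lambda$, and affects only $\mathcal D$ and $\mathcal S$. Imperfect membership information is modelled by splitting each group according to the student that receives it. Both strategies of [1] can thus be compared by their probability of failure as well as by their typical performance.

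*Non-separable objectives.* Analytical result 1 also allows $\ell_1$ couplings and convex constraints on the weights. After the smoothing in Remark 1, it covers the worst-group loss and Lipschitz convex penalties on the gap between the groups' mean scores.

## IV. Discussion

The decoupled problem behind the replica equations describes the whole law of the trained model, once its equations are imposed on each realisation and supplemented by the counts (6). Their averages give the typical case, and the cost of enforcing them elsewhere gives the large deviations.

The comparison relies on Gaussian inputs and convexity, and its exponent $C$ grows with $K$. The explicit rate requires a quadratic penalty of fixed strength, including on the biases, and its entropic term is a high-dimensional deterministic optimisation. Identifying the exact polynomial prefactor remains open.

## Appendix A. Symbols and notation

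- $B$ denotes a power of $M$ whose exponent depends only on $K$. It may increase from line to line. The constant $C$ of Analytical result 1 is chosen last.
- $a\asymp b$ means that $a/b$ and $b/a$ are bounded by a power of $d/\delta$ whose exponent depends only on $K$.
- $\varphi_r$ is the density of $\mathcal N(0,r^2I/d)$, taken blockwise when $r$ is a vector.
- $E_j(H)$ is the sum of the principal minors of $H$ that use $j_c$ indices from block $c$, for every $c$. Thus $\det(I+tH)=\sum_jt^jE_j(H)$. We use $0^0=1$.
- $\mathcal G$ is the event that $\|A\|$, $\|Z\|$ and the norms of the Gaussian vectors $g,\zeta,\eta$ are at most a suitable $B$. Standard Gaussian norm bounds give $\mathbb P(\mathcal G^c)\le e^{-Md}$.

## Appendix B. The finite-size comparison

We use the area formula in the following form. If $T$ is a Lipschitz bijection of Euclidean space and $T(x)$ has density $\varphi$, then $x$ has density $\varphi(T(x))|\det T'(x)|$.

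All densities below are conditional on $A$ and the labels. Apply the area formula to (5). The Jacobians cancel the denominators in (6), so the density of $(e,u,N=j,\hat N=k)$ under $\mathbb P_\pi$ is
$$p_\pi=\varphi_r(e+\tau f)\,\varphi_{\hat r}(u+\hat\tau v)\,\tau^j\hat\tau^kE_j(H)E_k(\hat H).\tag{B1}$$

### Noisy optimality conditions

Fix $m,\hat m$ with norms at most $B$, and numbers $\delta^2\le\epsilon\le\sqrt\delta$ and $0\le\epsilon'\le\epsilon^2$. With $f,w,v$ as in (4) and an independent $\eta=(\eta_1,\eta_2)\sim\mathcal N(0,I/d)$, consider
$$T(e,u):=\big(e-Zv+\epsilon'f,\ \ u+Z^\top f+\epsilon'v\big)=\epsilon\eta.\tag{B2}$$
These are the optimality conditions for minimising
$$\mathcal L_{\epsilon'}(Am+ZLw+\epsilon\eta_1)+\mathcal R(w)+\hat m\cdot U^\top w+\frac{\epsilon'}2|Lw|^2-\epsilon\eta_2\cdot Lw,\tag{B3}$$
where $\mathcal L_{\epsilon'}$ is the Moreau envelope and $\mathcal L_0=\mathcal L$. Strong convexity determines $w$, and then $f$, $e$ and $u$, for every $\eta$. Thus $T$ is a Lipschitz bijection.

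**Lemma 1.** *On $\mathcal G$, suppose that either $(w_\star,f_\star)$ or the solution $(w,f)$ of (B2) satisfies $m=U^\top w$ and $\hat m=A^\top f$ to within $\epsilon$ in each coordinate. Then $|w-w_\star|+|f-f_\star|\le B\epsilon$.*

*Proof.* Each of (1) and (B3) is $\mathcal R$ plus a convex function whose gradient at $\arg\min\mathcal R$ has norm at most $B$. Both minimisers therefore have norm at most $B$.

We also have $|\nabla\mathcal L_{\epsilon'}-\nabla\mathcal L|\le M^2\epsilon'$. By (3), the pair in the hypothesis satisfies the optimality condition of the other problem with error at most $B\epsilon$. Strong convexity bounds $|w-w_\star|$, and the Lipschitz property of $\nabla\mathcal L$ then bounds $|f-f_\star|$. ∎

The Jacobian determinant of $T$ is
$$D(Z)=\det\big(I+(\epsilon'I+\mathcal Z)\mathcal H\big),\qquad \mathcal Z=\begin{pmatrix}0&-Z\\Z^\top&0\end{pmatrix},\qquad \mathcal H=H\oplus\hat H.$$
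At fixed $(e,u)$, the quantities $f,v,\mathcal H$ do not depend on $Z$. Averaging the area formula over $Z$, the solution of (B2) has density
$$p(e,u)\,\mathbb E'|D(Z)|.\tag{B4}$$
Here $p$ is the density of the Gaussian vector $(Zv+\epsilon\eta_1,\,-Z^\top f+\epsilon\eta_2)$ at $(e+\epsilon'f,\,u+\epsilon'v)$. The expectation $\mathbb E'$ is conditional on that value.

### Determinant term

**Lemma 2.** *If $|e|,|u|,|v|\le B$, then*
$$\mathbb E'|D|\asymp\mathbb ED=\sum_{j,k}E_j(H)E_k(\hat H)\prod_c\mathsf M(j_c,k_c),$$
*where*
$$\mathsf M(a,b)=\sum_l\binom al\binom bl\frac{l!}{d^l}\,(\epsilon')^{a+b-2l}.$$

*Proof.* By Cauchy–Binet,
$$D=\sum_{|S|=|S'|}\det(\epsilon'I+\mathcal Z)_{SS'}\det\mathcal H_{S'S}.$$
The law of $\mathcal Z$ is invariant under conjugation by diagonal sign matrices. Only the terms with $S=S'$ therefore survive the expectation.

Expand such a term in powers of $\epsilon'$. A principal minor of $\mathcal Z$ vanishes unless it selects equally many rows and columns, say $l_c$, from each $Z_c$. In that case it is a product of squared determinants, with mean $\prod_cl_c!/d^{l_c}$. Counting the selections proves the formula. It also shows that every homogeneous component of the polynomial $D(Z)$ has non-negative mean.

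We now remove the conditioning. Let $\mathbf g$ list the random entries of an unconditioned copy of $(Z,\eta)$. The observed Gaussian vector has covariance at least $\epsilon^2I/d$. By Gaussian regression, a conditioned copy of $Z$ can be realised as
$$Z_c'=Z_c+\mathbf a_cv_c^\top-f_c\mathbf b_c^\top,\qquad |\mathbf a_c|+|\mathbf b_c|\le B\epsilon^{-2}(1+|\mathbf g|).$$

Write $D$ as the determinant of $I+\mathcal H^{1/2}(\epsilon'I+\mathcal Z)\mathcal H^{1/2}$. The symmetric part of this matrix is at least $I$. Hence $D>0$ and all singular values are at least one. The matrices for $Z$ and $Z'$ differ by rank at most $4K$, and both have norm at most $B\epsilon^{-2}(1+|\mathbf g|)$. Interlacing of singular values gives
$$D(Z)/\chi\le D(Z')\le\chi D(Z),\qquad \chi=\big[B\epsilon^{-4}(1+|\mathbf g|^2)\big]^{2K}.$$

Let $D_l$ be the component of degree $l\le2n$. The norm and direction of $\mathbf g$ are independent, so for $i\le2K$,
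$$\mathbb E\big[|\mathbf g|^{2i}D_l\big]=\mathbb ED_l\ \frac{\mathbb E|\mathbf g|^{l+2i}}{\mathbb E|\mathbf g|^l}\le(Bd)^i\,\mathbb ED_l.$$
Thus $\mathbb E[\chi D]\asymp\mathbb ED$, which proves the upper bound. The lower bound follows from Cauchy–Schwarz, since $\mathbb E[D/\chi]\ge(\mathbb ED)^2/\mathbb E[\chi D]$. ∎

### Gaussian term

**Lemma 3.** *Suppose that $|\pi|,|e|,|u|\le B$ and $r_c,\hat r_c\ge1/M$. Define $g,\zeta$ by (5), and suppose that the middle two equations in each line of (7) hold to within $\delta$. Then*
$$p\asymp\varphi_r(e+\tau f)\,\varphi_{\hat r}(u+\hat\tau v)\exp\Big\{d\sum_c\tau_c\hat\tau_c-dP+O(dB\delta)\Big\},$$
*for some $0\le P\le B\delta^2/\epsilon^2$.*

*Proof.* The blocks are independent, so fix one and drop its index. Put
$$\rho^2=|v|^2+\epsilon^2,\qquad \hat\rho^2=|f|^2+\epsilon^2,\qquad e'=e+\epsilon'f,\qquad u'=u+\epsilon'v.$$
The first observed vector has density $\varphi_\rho$. Given that it equals $e'$, the second has mean $-v(f\cdot e')/\rho^2$. Its variance is $\hat\rho^2/d$ in directions orthogonal to $v$, and $\sigma^2/d$ along $v$, where $\sigma^2=\epsilon^2(1+|f|^2/\rho^2)$. Therefore
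$$p=\frac{\hat\rho}\sigma\,\varphi_\rho(e')\varphi_{\hat\rho}(u')\exp\Big\{\frac{d\,(v\cdot u')^2}{2|v|^2\hat\rho^2}-dP\Big\},\qquad P=\frac{\big(v\cdot u'+|v|^2f\cdot e'/\rho^2\big)^2}{2|v|^2\sigma^2}.$$

Set $\kappa=\tau\hat r^2-\hat\tau r^2$. The assumed equations give
$$v\cdot u=\kappa+O(B\delta),\qquad f\cdot e=-\kappa+O(B\delta).$$
Since $\epsilon'\le\epsilon^2\le\delta$, we obtain $P\le B\delta^2/\epsilon^2$ and
$$p\asymp\varphi_r(e)\varphi_{\hat r}(u)\exp\Big\{\frac{d\kappa^2}{2r^2\hat r^2}-dP+O(dB\delta)\Big\}.$$

On the other hand, expanding the squares gives, up to $O(B\delta)$,
$$\frac1d\log\frac{\varphi_r(e+\tau f)\varphi_{\hat r}(u+\hat\tau v)}{\varphi_r(e)\varphi_{\hat r}(u)}=\frac{2\tau\kappa-\tau^2\hat r^2}{2r^2}-\frac{2\hat\tau\kappa+\hat\tau^2r^2}{2\hat r^2}=\frac{\kappa^2}{2r^2\hat r^2}-\tau\hat\tau.$$
Comparing the last two displays proves the lemma. ∎

### Matching the two laws

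By Lemma 2, the density (B4) is $\asymp\sum_{j,k}q_{jk}$, where
$$q_{jk}=p\,E_j(H)E_k(\hat H)\prod_c\mathsf M(j_c,k_c).$$
Under the hypotheses of Lemma 3, and wherever $p_\pi>0$, equation (B1) gives
$$\frac{q_{jk}}{p_\pi}\asymp e^{-dP+O(dB\delta)}\prod_c\frac{\mathsf M(j_c,k_c)\,e^{d\tau_c\hat\tau_c}}{\tau_c^{j_c}\hat\tau_c^{k_c}}.\tag{B5}$$

*Proof of (8a).* Take $\epsilon=\delta^2$ and $\epsilon'=0$. Only $j=k$ contributes, and $\mathsf M(a,a)=a!/d^a$.

On $\mathcal G$, round $(U^\top w_\star,A^\top f_\star)$ to a point $(m,\hat m)$ of the grid of mesh $\epsilon$. The number of possible points is at most a power of $1/\delta$, so we may treat one at a time.

If also $\mathcal V$ holds and $w_\star\in\mathcal A$, then Lemma 1 and (B2) show that the noisy solution satisfies
$$w\in\mathcal A^+,\qquad |e|,|u|,|v|\le B,\qquad |v_c|,|f_c|\ge\frac3{2M},$$
$$|m-U^\top w|,\quad|\hat m-A^\top f|,\quad|f_c\cdot e_c+v_c\cdot u_c|\ \le B\epsilon.$$
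These conditions do not involve $Z$. It suffices to integrate (B4) over the set they define.

Take a point of this set and a vector $j$ with $q_{jj}>0$, so that $j_c\le d$. Round $|v_c|$, $|f_c|$ and $v_c\cdot u_c$ to the same grid, obtaining $r_c$, $\hat r_c$ and $\kappa_c$. Let $(\tau_c,\hat\tau_c)$ be the non-negative solution of
$$\tau_c\hat\tau_c=j_c/d,\qquad \tau_c\hat r_c^2-\hat\tau_cr_c^2=\kappa_c.$$
It is bounded by $B$, so the resulting $\pi$ belongs to $\Pi$. Moreover,
$$g_c\cdot f_c=\frac{e_c\cdot f_c+\tau_c|f_c|^2}{r_c}=\hat\tau_cr_c+O(B\epsilon),$$
and similarly $\zeta_c\cdot v_c=\tau_c\hat r_c+O(B\epsilon)$. Thus $(e,u,j,j)$ lies in $\mathcal C_\delta$ for this $\pi$.

Each factor in the product (B5) equals $j_c!\,e^{j_c}/j_c^{j_c}\le e\sqrt d$, and $P\ge0$. The number of parameters $\pi$ that can arise is at most a power of $d/\delta$. Integrating over $(e,u)$ and $A$, summing over these parameters and adding $\mathbb P(\mathcal G^c)$ proves (8a). ∎

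*Proof of (8b).* Fix $\pi\in\Pi$, and take $\epsilon=\sqrt\delta$ and $\epsilon'=\delta$.

On $\mathcal C_\delta\cap\mathcal G$, equations (7a) bound $\hat m,\hat r,\hat\tau$ by $B$. Strong convexity then bounds $w$, and (7b) bounds $m,r,\tau$. By (5), $e$ and $u$ are bounded as well. Hence (B5) applies, with $P\le B\delta$.

Let $l=\min(j_c,k_c)$. We have
$$\mathsf M(j_c,k_c)\ge l!\,d^{-l}\delta^{|j_c-k_c|},\qquad e^{d\tau_c\hat\tau_c}\ge\frac{(d\tau_c\hat\tau_c)^l}{l!},\qquad |j_c-k_c|\le2\delta d.$$
Each factor in (B5) is therefore at least $(\delta/B)^{2\delta d}$. For $C$ large enough, it follows that $p_\pi\le\frac12\Xi\,q_{jk}$ on $\mathcal C_\delta\cap\mathcal G$.

Sum over $j,k$ and integrate, absorbing the factor from Lemma 2 into $\Xi$. Then $\mathbb P_\pi(w\in\mathcal A,\mathcal C_\delta,\mathcal G)$ is at most $\frac12\Xi$ times the probability that the noisy solution has $w\in\mathcal A$ and satisfies the equations for $m,\hat m$ to within $\delta$. By Lemma 1, the latter probability is at most $\mathbb P(w_\star\in\mathcal A^+)+e^{-Md}$. Adding $\mathbb P_\pi(\mathcal G^c)$ proves (8b). ∎

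## Appendix C. The rate function

Assume (S). Constants $C',c'>0$ are independent of $d$ and may change from line to line. Once $M$ is fixed, all estimates are uniform in $\pi\in\Pi$.

### Non-degeneracy

**Lemma 4.** *For every $J$, a large enough constant $M$ gives $\mathbb P(\mathcal V^c)\le e^{-Jd}$ for large $d$.*

*Proof.* Outside an event of probability $e^{-Jd}/2$, we have $\|A\|,\|Z\|\le C'$, and hence $|w_\star|,|Xw_\star|\le C'$. At least half the scores in each group are then bounded by a constant. Since $\ell_c'$ is continuous and never vanishes, $|f_{\star,c}|\ge c'$.

Fix $c$ and a small $\beta>0$. Obtain $X^0$ from $X$ by setting $Z_c=0$. Let $w^0$ minimise the corresponding objective subject to $|L_cw|\le\beta$, and put $f^0=\nabla\mathcal L(X^0w^0)$. These objects are independent of $Z_c$.

The two objectives differ by at most $C'\beta$ on the constraint set. If $|L_cw_\star|\le\beta$, strong convexity therefore gives $|w_\star-w^0|+|f_\star-f^0|\le C'\sqrt\beta$. Consequently $|f_c^0|\ge c'/2$, and stationarity of $w_\star$ implies
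$$\big|L_c^\top Z_c^\top f_c^0+\Lambda(w^0-w_0)+(X^0)^\top f^0\big|\le C'\sqrt\beta.$$
Given everything except $Z_c$, the vector $Z_c^\top f_c^0$ is $\mathcal N(0,|f_c^0|^2I/d)$. The matrix $L_c$ has $d-1$ singular values bounded below. The last event thus has probability at most $(C'\beta)^{(d-1)/2}$. Take $\beta$ small and $M\ge2/\beta$. ∎

Now let $\delta=d^{-1/5}$. Under (S), $H$ is diagonal and $\hat H=L\Lambda^{-1}L^\top$ is deterministic. The event $\mathcal C_\delta$ therefore splits into independent events. There is one for the samples of each group, one for $\hat N$ and one for $\zeta$.

### Energetic and counting terms

**Lemma 5.** *Let $\bar Y$ have fixed dimension, with $\psi(t)=d^{-1}\log\mathbb Ee^{dt\cdot\bar Y}$ finite everywhere. Suppose that its covariance under the law tilted by $e^{dt\cdot\bar Y}$ has norm at most $C'(1+|t|^2)/d$. Put*
$$F=\sup_t\{t\cdot\mathsf y-\delta|t|_1-\psi(t)\}.$$
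*Then $\mathbb P(|\bar Y-\mathsf y|_\infty\le\delta)\le e^{-dF}$. If $F\le J+1$, then $\mathbb P(|\bar Y-\mathsf y|_\infty\le3\delta)\ge e^{-dF-o(d)}$.*

*Proof.* The first claim is Chernoff's bound.

For the second, replace $\delta$ by $2\delta$ in the function being maximised. The new function vanishes at zero and is at most $F-\delta|t|_1$. It therefore has a maximiser with $|t|_1\le F/\delta$. By optimality, the tilted mean $\bar y=\nabla\psi(t)$ satisfies
$$|\bar y-\mathsf y|_\infty\le2\delta,\qquad t\cdot\bar y-\psi(t)=t\cdot\mathsf y-2\delta|t|_1-\psi(t)\le F.$$
With tilted probability at least $1/2$, Chebyshev's inequality gives $|\bar Y-\bar y|\le C'd^{-3/10}\le\delta$. On that event, $|t\cdot(\bar Y-\bar y)|\le C'd^{-1/10}$. Undoing the tilt proves the claim. ∎

For group $c$, take $\bar Y$ to be $d^{-1}$ times a sum of $n_c$ independent copies of $Y_c$. We have $|Y_c|\le C'(1+|\xi|+|\gamma|)$ and $\mathbb Ee^{t\cdot Y_c}\ge e^{-C'|t|}$. Splitting the expectation at a large multiple of $1+|t|$ shows that the tilted second moment of $Y_c$ is $O(1+|t|^2)$. Lemma 5 applies and gives $\mathcal E$.

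For $\bar Y=\hat N/d$, tilting replaces $\hat\tau_c$ by $e^{t_c}\hat\tau_c$. The marginal generating function of $\hat N_c$ is
$$z\mapsto\det\big(I+(z-1)\hat\tau_cL_cGL_c^\top\big),$$
and $0\preceq\hat\tau_cL_cGL_c^\top\preceq I$. Under every tilt, $\hat N_c$ thus has the law of a sum of $d$ independent Bernoulli variables. Lemma 5 applies and gives $\mathcal D$.

### Entropic term

Let $\Psi(\zeta)$ list the residuals of the first three equations in (7b). Its components are polynomials of degree at most two, whose coefficient vectors and matrices have bounded Euclidean and operator norms.

**Lemma 6.** *We have $\mathbb P(|\Psi|_\infty\le\delta,\ |\zeta|\le B)\le e^{-d\mathcal S+o(d)}$. If $\mathcal S\le J+1$, then $\mathbb P(|\Psi|_\infty\le3\delta)\ge e^{-d\mathcal S-o(d)}$.*

*Proof.* For the upper bound we condition repeatedly, in the spirit of correlation rounding [18]. Let $E$ be the event in question, assumed to have positive probability. The covariance of $\zeta$ given $E$ has trace at most $B^2$.

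Suppose this covariance has an eigenvalue above $d^{-1/2}$. Cut $E$ into $O(d)$ slabs of width $1/d$ along the corresponding eigenvector. By the law of total variance, conditioning on the slab lowers the trace by at least $d^{-1/2}-d^{-2}$ on average. Slabs of conditional probability below $d^{-3}$ have total mass $O(d^{-2})$. Hence some slab has conditional probability at least $d^{-3}$ and lowers the trace by at least $d^{-1/2}/2$.

Replace $E$ by this slab and repeat. After $O(\sqrt d)$ steps we reach an event $E'\subseteq E$ with
$$\mathbb P(E')\ge d^{-O(\sqrt d)}\,\mathbb P(E),$$
on which $\zeta$ has some mean $\mu$ and covariance $\Gamma/d$, with $0\prec\Gamma\preceq\sqrt d\,I$.

The pair $(\mu,\Gamma)$ is feasible for $\mathcal S$, because $\mathbb E\Psi$ depends only on the first two moments. Since Gaussians maximise entropy at fixed covariance,
$$-\log\mathbb P(E')=\mathrm{KL}\big(\mathrm{Law}(\zeta\mid E')\,\big\|\,\mathcal N(0,I/d)\big)\ge\mathrm{KL}\big(\mathcal N(\mu,\Gamma/d)\,\big\|\,\mathcal N(0,I/d)\big)\ge d\mathcal S.$$

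For the lower bound, choose a feasible pair with cost at most $\mathcal S+1/d$. Bounded cost implies $|\mu|=O(1)$ and $\operatorname{tr}\Gamma=O(d)$, so $\operatorname{tr}\Gamma^2=O(d^{3/2})$.

Under $\mathcal N(\mu,\Gamma/d)$, each component of $\Psi$ has variance $O(d^{-1/2})=o(\delta^2)$. The log-likelihood ratio with respect to $\mathcal N(0,I/d)$ has mean at most $d\mathcal S+1$ and variance $O(d^{3/2})$. Chebyshev's inequality and a change of measure give the claim. ∎

*Proof of Analytical result 2.* Choose $M\ge J+3$ so that (H) and Lemma 4 hold. Independence and Lemmas 5 and 6 give
$$\mathbb P_\pi(\mathcal C_\delta)\le e^{-d(\mathcal E+\mathcal D+\mathcal S)+o(d)}+e^{-Md}.$$
The three costs are non-negative. When their sum is at most $J+1$, the same lemmas give
$$\mathbb P_\pi(\mathcal C_{3\delta})\ge e^{-d(\mathcal E+\mathcal D+\mathcal S)-o(d)}.$$

The map $w\mapsto\Theta(w)$ is Lipschitz, and $|\Theta(w)-(m,r)|=O(\delta)$ on $\mathcal C_{3\delta}$. Also $\Xi=e^{o(d)}$ and $\delta^{1/3}=o(d^{-1/20})$.

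The upper bound follows from (8a) with $\mathcal A=\Theta^{-1}(\mathcal B)$ and Lemma 4. For the lower bound, choose $\pi$ whose cost is within $1/d$ of $\inf_{\mathcal B}I_d$ and whose $(m,r)$ lies in $\mathcal B$. Apply (8b) with tolerance $3\delta$ and $\mathcal A=\{w:|\Theta(w)-(m,r)|\le C'\delta\}$. ∎

## Appendix D. The saddle-point equations

*Proof of Analytical result 3(i).* Take $\delta=d^{-3}$, and choose $M$ from Lemma 4 with $J=1$. We may assume $\eta\ge d^{-1/2}$, since the claim is otherwise trivial.

Let $\mathcal A$ consist of the $w$ whose descriptors are farther than $C_1/d$ from those of every $\eta$-approximate solution of (10) in $\Pi$. For $C_1$ large, $\mathbb P_\pi(w\in\mathcal A^+,\mathcal C_\delta)$ vanishes unless $\pi$ violates (10) by more than $\eta$.

In that case, $\mathcal C_\delta$ forces one of the residuals in (7) to differ from its mean by at least $\eta/(2M)$. That residual is either a normalised sum of independent sub-Gaussian variables or a component of $\Psi$. The Hoeffding and Hanson–Wright inequalities bound the probability by $C'e^{-c'd\eta^2}$. Apply (8a) and Lemma 4. ∎

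### Identification with the original system

The equations of [1] read
$$\delta q=\frac1{\lambda+\delta\hat q},\qquad m_v=\frac{\bar W\cdot\mathbf v}d,\qquad R_c=\frac{\bar W\cdot W_T^c}d,\qquad Q=\frac{|\bar W|^2}d+\delta q^2\,\hat Q,$$
where $\bar W=\delta q\,(\hat m_v\mathbf v+\sum_c\hat R_cW_T^c)$, together with
$$(\hat Q,\ \delta\hat q,\ \hat m_v,\ \hat R_c,\ 0)=(2\partial_{\delta q},\ -2\partial_Q,\ \partial_{m_v},\ \partial_{R_c},\ \partial_b)\,\mathsf e.$$
The minus sign is the one implied by the free entropy in the appendix of [1]; the main text of [1] prints a plus. The energetic term is
$$\mathsf e=-\sum_c\alpha_c\,\mathbb E\min_h\Big\{\ell(y,h)+\frac{(h-m_{c0}-m_{c1}\xi-r_c\gamma)^2}{2\tau_c}\Big\},$$
with
$$m_{c0}=cm_v+b,\qquad m_{c1}=\sqrt{\Delta_c}R_c,\qquad r_c^2=\Delta_c(Q-R_c^2),\qquad \tau_c=\Delta_c\,\delta q.$$

Define $\hat m_c,\hat r_c,\hat\tau_c$ by (10a). We have $\hat\tau_c\ge0$, because $\mathsf f$ increases with $\gamma$. Differentiating $\mathsf e$ gives
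$$\hat Q=\sum_c\Delta_c\hat r_c^2,\qquad \delta\hat q=\sum_c\Delta_c\hat\tau_c,\qquad \hat m_v=-\sum_cc\,\hat m_{c0},$$
$$\hat R_c=\Delta_c\hat\tau_cR_c-\sqrt{\Delta_c}\,\hat m_{c1},\qquad \sum_c\hat m_{c0}=0.$$
On the weights, $G$ differs from $\delta q\,I$ by a bounded matrix of rank at most two. Substitution therefore identifies the system of [1] with the limit of (10), in which $b$ is an unknown and $\sum_c\hat m_{c0}=0$. The convergence of the equations is uniform on $\Pi$.

### Existence, convergence and uniqueness

*Proof of Analytical result 3(ii).* Except with exponentially small probability, $\|X\|\le C'$ and each label occurs at least $c'd$ times. Cross-entropy satisfies $\ell(y,h)\ge\max(0,-yh)$. The set on which the objective is at most its value at zero is therefore bounded by a constant. By strict convexity, there is a unique minimiser, and it is bounded.

Let $b_0$ be the multiple of $1/d$ nearest to its bias. Adding $\frac12(b-b_0)^2$ to the objective moves the minimiser by $O(1/d)$ and gives a problem satisfying (S). Apply part (i) to all $O(d)$ possible values of $b_0$.

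For fixed $\eta$, with exponentially high probability, we obtain an $\eta$-approximate solution $\pi\in\Pi$ whose descriptors are within $O(1/d)$ of $\Theta_\star$. The bias coordinate of its $\bar w$ is $b_0-\sum_c\hat m_{c0}$. Both this number and $b_0$ are within $O(\eta)$ of $(m_{+0}+m_{-0})/2$. Hence $\sum_c\hat m_{c0}=O(\eta)$.

The set $\Pi$ is compact and independent of $\eta$, and the limiting equations are continuous. Letting $\eta\to0$ shows that they have a solution. It also shows that any fixed neighbourhood of their solution set contains $\Theta_\star$ with exponentially high probability.

Uniqueness follows from a convexity argument related to those in [10, 19]. The limiting weight equations are the first three equations of (7b), with $\zeta_\pm$ replaced by orthonormal vectors orthogonal to the shift and teachers. Take two solutions, built from the same $\zeta_\pm,\xi,\gamma$. Write $[x]$ for the difference between their values of $x$, and $w^\circ$ for $w$ without its bias.

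Stationarity of $w$ and equation (9) give, respectively,
$$\lambda\big|[w^\circ]\big|^2=-[m]\cdot[\hat m]+\sum_c\Big([\hat r_c][\tau_c\hat r_c]-[v_c]\cdot[\hat\tau_cv_c]\Big),$$
$$\sum_c\alpha_c\mathbb E\big([\mathsf f][\mathsf h]\big)=[m]\cdot[\hat m]+\sum_c\Big([r_c][\hat\tau_cr_c]-\alpha_c\mathbb E\big([\mathsf f][\tau_c\mathsf f]\big)\Big).$$
Since $\tau_c,\hat\tau_c\ge0$, Cauchy–Schwarz yields
$$[v_c]\cdot[\hat\tau_cv_c]\ge[r_c][\hat\tau_cr_c],\qquad \alpha_c\mathbb E\big([\mathsf f][\tau_c\mathsf f]\big)\ge[\hat r_c][\tau_c\hat r_c].$$
The sum of the two identities is thus non-positive, while both left-hand sides are non-negative. Hence $[w^\circ]=0$, and strict convexity of the loss gives $[\mathsf h]=[\mathsf f]=0$ almost surely.

The two solutions consequently share $r$, and by (10a) they share $\hat m,\hat r,\hat\tau$. The equation $\tau_c\hat r_c=\zeta_c\cdot v_c$ determines $\tau$, because $\hat r_c>0$. Finally, (9) determines $m$. ∎
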